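\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}

\title{On a counting proof for the capacity of an associative memory\\
based on neural cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heusel, L\"owe and Vermet showed that their associative memory with $\log l$
blocks of $l$ neurons stores a number of messages of order $l^2$. We derive
their stability and error correction theorems, with the same constants, from
one short count and Markov's inequality. We also give a short and complete
proof of their upper bound on the capacity, with the optimal constant.
\end{abstract}

\section{Introduction}

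In \cite{HLV} Heusel, L\"owe and Vermet studied a variant of the neural clique
network of Gripon and Berrou \cite{GB}, in which the contributions of the
messages to a synapse are added up. The network has $c$ blocks of $l$ neurons,
and $(a,i)$ denotes neuron $i$ of block $a$. With $\mathcal A=\{1,\dots,l\}$, a
word $v\in\mathcal A^c$ is identified with the $0$-$1$ configuration in which
$v_{(b,j)}=1$ exactly if $v_b=j$. The stored messages $m^1,\dots,m^M$ are
independent and uniform on $\mathcal A^c$. They determine the weights
\[
W_{(a,i),(b,j)}=\#\{\nu : m^\nu_a=i,\ m^\nu_b=j\}\qquad(a\ne b),
\]
while weights inside a block are $0$. For a threshold parameter $\kappa>0$, the
parallel dynamics $T=(\varphi_{(a,i)})_{a,i}$ is given by
\[
\varphi_{(a,i)}(v)=\mathbf 1_{\{S_{(a,i)}(v)\ge\kappa c\}},\qquad
S_{(a,i)}(v)=\sum_{b,j}W_{(a,i),(b,j)}\,v_{(b,j)} .
\]

The main theorem of \cite{HLV} says that for $c=\log l$, $M=\alpha l^2$ and
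$\alpha$ below an explicit constant, with high probability all messages are
fixed points of $T$. Its proof estimates the moment generating function of the
local field $S_{(a,i)}$, expands the resulting double exponential, and
optimizes an exponential Chebyshev bound. The same scheme is followed for
related sparse models in \cite[Theorem 4.1]{GHLV}, \cite[Theorem 4.1]{HL} and
\cite[Theorem 3.1]{LV}. (A plain first moment is also used in \cite{LV}, for
interactions whose order tends to infinity.) For the upper bound on the
capacity, the arXiv version of \cite{HLV} combines a negative correlation
inequality, which it justifies only informally, with the asymptotics of an
alternating sum.

None of these steps is needed here. The local field counts certain coincidences
between the input and the stored messages, which we call hits. A neuron fires
if it has $k=\lceil\kappa c\rceil$ hits, and for a neuron that should stay
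silent the expected number of sets of $k$ hits is at most $\lambda^k/k!$, where
$\lambda\sim\alpha c$. The resulting union bound gives exactly the constants of
\cite{HLV}. For the upper bound we use a Poisson number of messages, which makes
the neurons of a block independent.

The tools are classical. Tail bounds obtained by counting tuples of successes
appear in Schmidt, Siegel and Srinivasan \cite{SSS}; see also \cite{LL}.
Bounding a moment by extending tuples one element at a time is done by Janson,
Oleszkiewicz and Ruci\'nski \cite{JOR}. Poissonization is standard for balls in
bins \cite[Chapter 5]{MU}. From \cite{HLV} we keep the separate treatment of
active and inactive neurons, and the idea of looking for an error within one
block. Our contribution is the observation that these tools suffice. No result
of the papers above is used in the proofs.

Section 2 states the capacity bounds. The lower bounds are proved in Section 3
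and the upper bound in Section 4.

\section{Bounds on the storage capacity}

Throughout, $l\to\infty$, $c$ is an integer with $c\sim\log l$, and
$M=\lfloor\alpha l^2\rfloor$ for a fixed $\alpha>0$. We assume
\[
\kappa\le 1-1/c,\qquad \kappa\to\kappa_0\in(0,1].
\]
This covers the choices made in \cite{HLV}: a constant $\kappa=\kappa_0<1$, and
$\kappa=1-1/c$ with $\kappa_0=1$. Other sequences are discussed in Remarks
\ref{rem:upper} and \ref{rem:boundary}. We begin with the main theorem,
\cite[Theorem IV.1]{HLV}.

\begin{theorem}\label{thm1}
The stored messages are stable in the following sense.
\begin{enumerate}
\item If $\alpha<\kappa_0$, then for each fixed message $\mu$ and neuron
$(a,i)$,
\[
\PP\bigl(\varphi_{(a,i)}(m^\mu)\ne m^\mu_{(a,i)}\bigr)\to0 .
\]
\item If $\alpha<\kappa_0\exp(-(3+\kappa_0)/\kappa_0)$, then
\[
\PP\bigl(\exists\,\mu\le M:\ T(m^\mu)\ne m^\mu\bigr)\to0 .
\]
\end{enumerate}
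\end{theorem}

The next result, \cite[Theorem IV.3]{HLV}, concerns corrupted inputs. Let
$\mathcal B(m,d)$ be the set of words that differ from $m$ in at most $d$ blocks.

\begin{theorem}\label{thm2}
Let $\gamma\in(0,1)$ and $\kappa=\min\{1-\gamma,1-1/c\}$, so that
$\kappa_0=1-\gamma$, and let $\alpha<\kappa_0\exp(-(1+\kappa_0)/\kappa_0)$. Fix
$\mu$, and choose $v\in\mathcal B(m^\mu,\gamma c-1)$ at random, uniformly or in
any other way that makes $(m^\mu,v)$ independent of the other messages. Then
\[
\PP\bigl(T(v)=m^\mu\bigr)\to1 .
\]
\end{theorem}

To state the upper bound, put
\[
I(\beta,y)=y\log(y/\beta)-y+\beta .
\]
On $(0,\kappa_0]$ the function $I(\cdot,\kappa_0)$ decreases strictly from
$\infty$ to $0$. Let $\alpha^*(\kappa_0)$ be the point where it equals $1$.

\begin{theorem}\label{thm3}
For each fixed $\mu$,
\[
\lim_{l\to\infty}\PP\bigl(T(m^\mu)\ne m^\mu\bigr)=
\begin{cases}
1&\text{if }\alpha>\alpha^*(\kappa_0),\\
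0&\text{if }\alpha<\alpha^*(\kappa_0).
\end{cases}
\]
\end{theorem}

\begin{rem}\label{rem:upper}
For $\kappa=1-1/c$ the critical value is $\alpha^*(1)\approx0.1586$. Above it,
the proof finds an inactive neuron that fires, and this neuron also fires at
any lower threshold. So for $\alpha>\alpha^*(1)$ the limit is $1$ for every
choice of $\kappa\le1-1/c$. Since $I(e^{-1},1)=e^{-1}<1$, we have
$\alpha^*(1)<e^{-1}<-\log(1-e^{-1})$. Hence Theorem \ref{thm3} contains
\cite[Theorem IV.5]{HLV}, which assumes $\alpha>-\log(1-e^{-1})$.

We claim no priority for the sharp constant. The introduction of \cite{HL}
reports sharp bounds for the models compared in \cite{GHLV}, in a work that we
believe to be Heusel's doctoral thesis and could not consult.
\end{rem}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

Fix an input $v\in\mathcal A^c$ and a neuron $(a,i)$. Call a pair $(\nu,b)$
with $b\ne a$ a \emph{hit} if
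\[
m^\nu_a=i\quad\text{and}\quad m^\nu_b=v_b .
\]
By the definition of $W$, the field $S_{(a,i)}(v)$ is the number of hits. So
the neuron fires exactly if there are at least $k=\lceil\kappa c\rceil$ hits.
Note that $k\le c-1$ and $k\sim\kappa_0\log l$.

If $i=m^\mu_a$ and $v\in\mathcal B(m^\mu,d)$, then message $\mu$ alone supplies
at least $c-1-d$ hits. The following lemma handles all other neurons. Put
\[
\lambda=\alpha c+c^2/l,\qquad\text{so that}\qquad \lambda/k\to\alpha/\kappa_0 .
\]

\begin{lemma}\label{lem}
Condition on $m^\mu$, fix $v\in\mathcal A^c$, and let $i\ne m^\mu_a$. Then for
$1\le r\le k$,
\begin{equation}\label{key}
\PP\bigl(\varphi_{(a,i)}(v)=1\bigr)\le\frac{\lambda^r}{k(k-1)\cdots(k-r+1)} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $v=m^\mu$. The active neurons of $m^\mu$ have at least $c-1\ge k$ hits and
stay active. Hence \eqref{key} bounds the error probability at every neuron.

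For fixed $r$, the right side of \eqref{key} tends to $(\alpha/\kappa_0)^r$. As
$r$ is arbitrary, this proves the first assertion.

For $r=k$, the right side is
\begin{equation}\label{union}
\frac{\lambda^k}{k!}\le\Bigl(\frac{e\lambda}{k}\Bigr)^k=l^{-\rho+o(1)},
\qquad \rho=\kappa_0\log\frac{\kappa_0}{e\alpha}.
\end{equation}
The hypothesis of the second assertion says precisely that $\rho>3$. A union
bound over the $Mcl=l^{3+o(1)}$ choices of a message and a neuron finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Condition on $(m^\mu,v)$. The active neurons of $m^\mu$ have at least
$c-1-(\gamma c-1)\ge\kappa c$ hits, so they fire. Each other neuron fires with
probability at most \eqref{union}. The hypothesis says that $\rho>1$, and there
are $cl=l^{1+o(1)}$ neurons.
\end{proof}

We now carry out the count.

\begin{proof}[Proof of Lemma \ref{lem}]
As $i\ne m^\mu_a$, only pairs $(\nu,b)$ with $\nu\ne\mu$ and $b\ne a$ can be
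hits. Take a list of $r<k$ distinct such pairs, and condition on all of them
being hits. This prescribes some letters of the messages and leaves the
remaining letters independent and uniform. A further pair $(\nu,b)$ is then a hit
\begin{itemize}
\item with probability $1/l^2$ if message $\nu$ does not occur in the list; there
are at most $Mc$ such pairs;
\item with probability $1/l$ if it does, since $m^\nu_a=i$ is prescribed and
$m^\nu_b$ is not; there are at most $rc\le c^2$ such pairs.
\end{itemize}
These probabilities add up to at most $Mc/l^2+c^2/l\le\lambda$. By induction,
starting from the empty list, the expected number of ordered lists of $r\le k$
distinct hits is at most $\lambda^r$. If the neuron fires, there are at least
$k(k-1)\cdots(k-r+1)$ such lists. Markov's inequality gives \eqref{key}.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

Write $p_x(j)=e^{-x}x^j/j!$ for the Poisson weights. Since
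$\log j!=j\log j-j+O(\log j)$, for fixed $\beta,y>0$ we have
\begin{equation}\label{stirling}
p_x(j)=l^{-I(\beta,y)+o(1)}\qquad\text{if } x\sim\beta\log l
\text{ and } j\sim y\log l .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm3}]
Suppose first that $\alpha>\alpha^*(\kappa_0)$, and choose $\beta$ with
$\alpha^*(\kappa_0)<\beta<\min\{\alpha,\kappa_0\}$. Then $I(\beta,\kappa_0)<1$.
By symmetry we may take $\mu=1$ and condition on $m^1=(1,\dots,1)$. Extend
$m^2,\dots,m^M$ to an infinite sequence of independent uniform words, and let
$K$ be an independent Poisson variable with mean $\beta l^2$. Chebyshev's
inequality gives $\PP(K\ge M)\to0$.

For $2\le i\le l$, let $Z_i$ count the indices $\nu\in\{2,\dots,K+1\}$ such that
$m^\nu_1=i$ and $m^\nu_b=1$ for at least one $b\ge2$. A word is counted for at
most one $i$, and for a given $i$ with probability
\[
q=\frac1l\Bigl(1-\Bigl(1-\frac1l\Bigr)^{c-1}\Bigr)\sim\frac{c}{l^2}.
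\]
When a Poisson number of items is sorted independently into classes, the class
sizes are independent Poisson variables. Thus $Z_2,\dots,Z_l$ are independent
and Poisson with mean $x=\beta l^2q\sim\beta\log l$.

If $K<M$, every word counted by $Z_i$ is stored, and it gives the inactive neuron
$(1,i)$ at least one hit for the input $m^1$. In that case $Z_i=k$ makes this
neuron fire. Therefore
\[
\PP\bigl(T(m^1)=m^1\bigr)\le\PP(K\ge M)+\bigl(1-p_x(k)\bigr)^{l-1}\to0,
\]
because $(l-1)p_x(k)=l^{1-I(\beta,\kappa_0)+o(1)}\to\infty$ by \eqref{stirling}.

For the other direction, let $\alpha<\kappa_0$ and $h=\lfloor\alpha c\rfloor$.
Then $h<k$ for large $l$. For $r=k-h$, by \eqref{stirling} and
$I(\alpha,\alpha)=0$, the right side of \eqref{key} is
\begin{equation}\label{sharp}
\frac{p_\lambda(k)}{p_\lambda(h)}=l^{-I(\alpha,\kappa_0)+o(1)} .
\end{equation}
If $\alpha<\alpha^*(\kappa_0)$, then $I(\alpha,\kappa_0)>1$. Active neurons stay
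active, so a union bound over the $cl$ neurons gives
$\PP(T(m^\mu)\ne m^\mu)\to0$.
\end{proof}

\begin{rem}\label{rem:boundary}
The exponent $I(\alpha,\kappa_0)=\rho+\alpha$ in \eqref{sharp} is the one that
the optimized exponential inequality gives in \cite{HLV}, so counting loses
nothing. With \eqref{sharp} in place of \eqref{union}, the second part of
Theorem \ref{thm1} and Theorem \ref{thm2} also hold with equality in the
hypothesis on $\alpha$. By passing to convergent subsequences, the former then
extends to every sequence $\kappa=\kappa(l)\le1-1/c$ that satisfies
$\alpha<\kappa\exp(-(3+\kappa)/\kappa)$ for all $l$.
\end{rem}

\end{document}
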